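# The iterated Arnoldi-Tikhonov method needs n − o(n) steps for backward Euler discretizations of inverse heat conduction and related Volterra equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnoldi-Tikhonov methods replace a discretized ill-posed problem of order $n$ by a problem of order $\ell\ll n$. We prove that this reduction fails, in exact arithmetic, for backward Euler discretizations of a class of infinitely smoothing Volterra convolution equations that includes inverse heat conduction. For every $\theta<1$, the error of the Arnoldi approximation after $\theta n$ steps is bounded below independently of $n$ and of the real starting vector. The same holds for every fixed block size.

We also find the limit of the Krylov subspaces generated by the data. Suppose that the solution behaves like a power of $t$ at the origin, and that the noise is Gaussian with a level that tends to zero at most polynomially in $1/n$. If $\ell/n\to\theta\in(0,1)$, then, for all but countably many $\theta$, the limit is the closed span of the continuous Krylov space and $L^2(1-\theta,1)$. This space never contains the solution. Hence no parameter choice makes the iterated Arnoldi-Tikhonov method converge unless $\ell/n\to1$.

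## 1 Introduction

Let $k$ be an integrable kernel, and consider in the real Hilbert space $L^2(0,1)$ the equation

$$Tx=y,\qquad (Tx)(t)=\int_0^t k(t-t')\,x(t')\,dt', \tag{1}$$

with solution $x^\dagger$. The operator $T$ is compact, so (1) is ill-posed. Our model is the inverse heat conduction problem, in which a surface temperature is recovered from interior measurements. Its kernel is

$$k(t)=\frac{1}{2\sqrt\pi}\,t^{-3/2}e^{-1/(4t)}. \tag{2}$$

Discretization gives a matrix $T_n$ of order $n$ and a noisy vector $y_n^\delta$. The Arnoldi-Tikhonov method [4] and its iterated version (iAT) [1] look for a regularized solution in the Krylov subspace $\mathcal K_\ell(T_n,y_n^\delta)$. Ramlau and Reichel [18] and Bianchi, Donatelli, Furchì and Reichel [1] bound the error in terms of the distance $h_\ell$ between $T_n$ and its Arnoldi approximation. In particular, the convergence rate of [1, Corollary 3] requires $h_\ell$ to be comparable to the noise level. In the absence of breakdown $h_n=0$, but the methods are useful only if $\ell\ll n$ suffices. It is therefore important to know how large $\ell$ must be.

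The Arnoldi process is known to perform poorly on some ill-posed problems; this is one motivation for [2]. Gazzola, Noschese, Novati and Reichel [9] exhibit stagnation for shift matrices and point to the heat test problem as a related case. The lower bounds of order $n$ known to us concern matrices constructed for the purpose [9, 11] or the worst case over all matrices [12]. The regime $\ell/n\to\theta$ has been analyzed for symmetric matrices through their eigenvalue distribution [3]. That approach does not apply here, because $T_n$ has a single eigenvalue.

In infinite dimensions, a solution need not lie in the closed Krylov space [6]. For Volterra operators this is related to the known fact that convolution powers of a kernel may be incomplete [8, 10, 17]. For (2), the incompleteness follows from Müntz's theorem. Such results can show that a *fixed* $\ell$ does not suffice as $n\to\infty$. They do not exclude that, say, $\log n$ steps suffice. Indeed, the discrete Krylov subspaces eventually fill $\mathbb R^n$, and Krylov spaces are unstable under perturbations [5].

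This paper settles the question for backward Euler discretizations of the kernels that satisfy (H1)–(H2) below. Theorem 1 shows that $h_\ell\to0$ forces $\ell/n\to1$, for any real starting vectors and any fixed block size. Theorem 2 identifies the limit of $\mathcal K_\ell(T_n,y_n^\delta)$ under conditions (H3)–(H4) on the solution and the noise. Informally, once the continuous Krylov space is exhausted, each further step gains one grid point, beginning at the final time. For the kernel (2) and $x^\dagger=1$, the subspace first contains an $\varepsilon$-accurate approximation after about $(1-\varepsilon^2)n$ steps, in the limits made precise in Example 1.

The paper is arranged as follows. Section 2 fixes the setting and Section 3 recalls the iAT method. Section 4 contains the main results, Section 5 gives examples, and Section 6 lists some open questions. The technical work is done in Appendix A. Its main tool is a count of the real zeros of a Casorati determinant.

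## 2 Preliminary notation and assumptions

The norm of $L^2(0,1)$ and the induced operator norm are denoted by $\|\cdot\|$. Functions on subintervals of $(0,\infty)$ are extended by zero, and $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. We use the classical formula

$$\limsup_{R\to+\infty}R^{-1}\log|\hat f(R)|=-\min\operatorname{supp}f,\qquad 0\ne f\in L^1(0,\infty); \tag{3}$$

see the theorem on bounded moments in [15].

Throughout, $k\in L^1(0,\infty)$ is nonnegative and $0\in\operatorname{supp}k$. Then $T$ is injective by Titchmarsh's convolution theorem. Put $\omega=-\hat k/\hat k'$. We assume that, for some constant $C_0$,

$$\hat k'(s)\neq0\quad\text{and}\quad|\omega(s)|\le C_0\,\omega(r)\qquad\text{for }\operatorname{Re}s>0,\ r\ge1,\ |s|\le2r, \tag{H1}$$

and that

$$\int_1^\infty\frac{\omega(r)}{r^2}\,dr<\infty. \tag{H2}$$

Condition (H1) is a regularity assumption. Condition (H2) says that the local order of smoothing, $r/\omega(r)$, grows fast enough. For (2) we have $\hat k(s)=e^{-\sqrt s}$ and $\omega(s)=2\sqrt s$, so both conditions hold.

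On $[0,\infty)$ the function $\psi=-\log\hat k$ is increasing and strictly concave, with $\psi'=1/\omega$. From (3) and (H2) we obtain, as $R\to\infty$,

$$\psi(R)=o(R),\qquad \omega(R)\uparrow\infty,\qquad\omega(R)=o(R),\qquad\psi(R)/\log R\to\infty. \tag{4}$$

For the results that involve the solution, we assume that for some $\vartheta>0$

$$\log|\widehat{x^\dagger}(s)|=o(|s|)\qquad\text{as }s\to\infty,\ |\arg s|\le\vartheta. \tag{H3}$$

This holds if $x^\dagger(t)=t^\gamma(c+o(1))$ as $t\to0$, with $c\ne0$ and $\gamma>-1/2$, since then $\widehat{x^\dagger}(s)\sim c\,\Gamma(\gamma+1)s^{-\gamma-1}$.

### 2.1 Discretization and noise

We identify $\mathbb R^n$ with the step functions on the cells $[j/n,(j+1)/n)$, $0\le j<n$. Let $P_n$ be the orthogonal projector onto this space, and let $S$ be the downshift matrix. Backward Euler convolution quadrature [14] gives

$$T_n=\hat k\big(n(I-S)\big)=\sum_{j=0}^{n-1}\kappa_jS^j,\qquad\kappa_j=\int_0^\infty k(t)\,e^{-nt}\frac{(nt)^j}{j!}\,dt.$$

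For (2), this is backward Euler time stepping for the heat equation.

The discretization is consistent:

$$\|T_nP_n-T\|\to0. \tag{5}$$

To see this, note that $T_n$ and $P_nTP_n$ are lower triangular Toeplitz matrices. Their first columns depend linearly on $k$ and have $\ell^1$ norms at most $\|k\|_{L^1}$. For continuous compactly supported $k$, the entries of both columns are $n^{-1}(k(j/n)+o(1))$, uniformly for $1\le j<n$, and $O(1/n)$ for $j=0$. By density $\|T_nP_n-P_nTP_n\|\to0$, and (5) follows from the compactness of $T$.

The data are

$$y_n^\delta=T_nP_nx^\dagger+\delta_ne_n,$$

where $e_n$ has independent standard normal entries, so that $\|e_n\|\to1$ almost surely. The noise levels are deterministic and satisfy, for some $A>0$ and all large $n$,

$$n^{-A}\le\delta_n\le A. \tag{H4}$$

A fixed noise level is allowed.

## 3 The iterated Arnoldi-Tikhonov method

The Arnoldi process builds an orthonormal basis of

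$$\mathcal K_\ell(T_n,y_n^\delta)=\operatorname{span}\{y_n^\delta,T_ny_n^\delta,\dots,T_n^{\ell-1}y_n^\delta\}.$$

Let $\Pi_{n,\ell}$ be the orthogonal projector of $L^2(0,1)$ onto this space. The Arnoldi approximation of [1, 18] and its error are

$$T_n^{(\ell)}=T_n\Pi_{n,\ell},\qquad h_\ell=\|T_nP_n-T_n^{(\ell)}\|.$$

For $\alpha>0$ and $i\ge1$, the iAT method returns

$$x_{\alpha,n,i}^{\delta,\ell}=\sum_{j=1}^i\alpha^{j-1}\big(T_n^{(\ell)*}T_n^{(\ell)}+\alpha I\big)^{-j}T_n^{(\ell)*}y_n^\delta\ \in\ \mathcal K_\ell(T_n,y_n^\delta). \tag{6}$$

Only the inclusion in (6) will be used. Our error bounds therefore apply equally to GMRES and Arnoldi-TSVD.

We have $\kappa_1>0$, and the first entry of $y_n^\delta$ is almost surely nonzero. Hence $\mathcal K_n(T_n,y_n^\delta)=\mathbb R^n$, and after $n$ steps (6) is ordinary iterated Tikhonov regularization. The lower bounds $n-o(n)$ below are thus asymptotically sharp.

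## 4 The number of Arnoldi steps

### 4.1 The Arnoldi approximation

We say that a subspace $V\subset\mathbb R^n$ has *defect at most $r$* if $\dim(V+T_nV)\le\dim V+r$. Standard, range restricted and rational Krylov subspaces have defect at most one. Block Krylov subspaces of block size $r$ have defect at most $r$, and so do Krylov subspaces augmented by $r-1$ vectors.

**Theorem 1.** *Assume (H1)–(H2). For every $\theta\in(0,1)$ and $r\ge1$ there is $c=c(k,\theta,r)>0$ such that*

$$\|T_n(P_n-\Pi_V)\|\ge c$$

*for every $n$ and every subspace $V\subset\mathbb R^n$ of dimension at most $\theta n$ and defect at most $r$. Here $\Pi_V$ is the orthogonal projector onto $V$.*

*Proof.* Suppose that the left-hand side tends to zero along a sequence of such subspaces $V_n$. Each $T_n$ is invertible, so $n\to\infty$. By (5), $\|(I-\Pi_{V_n})T^*\|\to0$. Since $T^*$ has dense range, $\Pi_{V_n}\to I$ strongly.

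Choose $m\ge r$ with $\theta(m+1)<m+1-r$. Let $z_{j,n}\in V_n$ be the projection of $t^j/j!$ for $0\le j\le m$, and put $d=\lceil\theta n/(m+1-r)\rceil$. The space $V_n+T_nV_n+\dots+T_n^dV_n$ has dimension at most $\theta n+rd<(m+1)(d+1)$. Hence

$$\sum_{j=0}^mq_j(T_n)z_{j,n}=0$$

for some real polynomials $q_j$ of degree at most $d$, not all zero. Since $\lim(m+1)d/n<1$, this contradicts Proposition A.3. ∎

### 4.2 Convergence results

For $0\le\theta<1$ define

$$\mathcal M_\theta=\overline{\operatorname{span}\{T^jy:j\ge0\}+L^2(1-\theta,1)},\qquad\mathcal M_\theta^+=\bigcap_{\theta<\theta'<1}\mathcal M_{\theta'}.$$

The spaces $\mathcal M_\theta^+\ominus\mathcal M_\theta$ are mutually orthogonal. Hence $\mathcal M_\theta^+=\mathcal M_\theta$ for all but countably many $\theta$.

**Theorem 2.** *Assume (H1)–(H4). Then $x^\dagger\notin\mathcal M_\theta^+$ for every $\theta\in[0,1)$. With probability one, the following statements hold for all $\theta\in[0,1)$ and all sequences $\ell_n$ with $\ell_n/n\to\theta$.*

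1. *$\Pi_{n,\ell_n}f\to0$ for every $f\perp\mathcal M_\theta^+$.*
2. *If $\delta_n\to0$ and $\ell_n\to\infty$, then $\Pi_{n,\ell_n}f\to f$ for every $f\in\mathcal M_\theta$.*
3. *If $\delta_n\to0$, $\ell_n\to\infty$ and $\mathcal M_\theta^+=\mathcal M_\theta$, then $\Pi_{n,\ell_n}$ converges strongly to the orthogonal projector $\Pi_\theta$ onto $\mathcal M_\theta$. Moreover,*

$$h_{\ell_n}\to\|T(I-\Pi_\theta)\|>0,\qquad\operatorname{dist}\big(x^\dagger,\mathcal K_{\ell_n}(T_n,y_n^\delta)\big)\to\operatorname{dist}(x^\dagger,\mathcal M_\theta)>0.$$

*Proof.* Let $f\perp\mathcal M_\theta^+$ and $z_n=\Pi_{n,\ell_n}f$. By Proposition A.7, every weak limit point of $z_n$ lies in $\mathcal M_\theta^+$. Thus $\|z_n\|^2=\langle z_n,f\rangle\to0$.

Let $f\in\mathcal M_\theta$ and $g_n=P_nf-\Pi_{n,\ell_n}f$. By Proposition A.5, every weak limit point of $g_n$ is orthogonal to $\mathcal M_\theta$. Thus $\|g_n\|^2=\langle g_n,f\rangle\to0$.

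Suppose next that $x^\dagger\in\mathcal M_\theta$ for some $\theta\in(0,1)$. By statement 2, applied with $\delta_n=1/n$, the function $z=x^\dagger$ is a limit to which Proposition A.7 applies. However, $\hat y=\hat k\,\widehat{x^\dagger}+O(e^{-\operatorname{Re}s})$. By (H3) and (4), the integral (A.11) with $j=1$ then tends to $2\pi$ instead of zero. Hence $x^\dagger$ lies in no $\mathcal M_\theta$, and so in no $\mathcal M_\theta^+$.

Statement 3 now follows from statements 1 and 2, from (5), and from the compactness and injectivity of $T$. ∎

**Corollary 3.** *Assume (H1)–(H4). Let $\ell_n$, $\alpha_n$ and $i_n$ be chosen by any rule, which may use the data and even $x^\dagger$. Almost surely, if $\limsup\ell_n/n\le\theta<1$, then*

$$\liminf_{n\to\infty}\big\|x^\dagger-x_{\alpha_n,n,i_n}^{\delta,\ell_n}\big\|\ge\operatorname{dist}(x^\dagger,\mathcal M_\theta^+)>0.$$

*This bound does not depend on the noise levels. Almost surely, the iAT solutions can converge to $x^\dagger$ only if $\ell_n/n\to1$.*

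*Proof.* Let $f$ be the component of $x^\dagger$ orthogonal to $\mathcal M_\theta^+$, and put $\ell_n'=\max\{\ell_n,\lceil\theta n\rceil\}$. By (6), the error is at least

$$\|(I-\Pi_{n,\ell_n'})x^\dagger\|\ge\big\langle x^\dagger,(I-\Pi_{n,\ell_n'})f\big\rangle/\|f\|\to\|f\|.$$

The same argument applies along subsequences, which gives the last claim. ∎

**Remark 1.** The results of [1, 18] are conditional on the size of $h_\ell$, and we do not contradict them. Theorem 1 shows that, for the present equations and small noise, their hypothesis leaves essentially no room for dimension reduction.

**Remark 2.** The obstruction is specific to the Arnoldi process. By (5), the best approximation of $T_n$ of a sufficiently large fixed rank is accurate for all large $n$. Moreover, if $\delta_n\to0$, then $q(T_n^*T_n)T_n^*y_n^\delta\to q(T^*T)T^*Tx^\dagger$ for every polynomial $q$. Taking Landweber polynomials shows that the Golub-Kahan subspaces of [2] reach any prescribed accuracy with a dimension independent of $n$.

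## 5 Examples

**Example 1.** Consider the heat kernel (2) and $x^\dagger=1$. We show that

$$\operatorname{dist}(1,\mathcal M_\theta)\sim\sqrt{1-\theta}\qquad\text{as }\theta\to1. \tag{7}$$

Put $b=1-\theta$. The upper bound $\sqrt b$ is immediate.

For the lower bound, let $B_0$ be a function of Gevrey order $3/2$ with support in $[0,1]$ and integral one. By the Paley-Wiener theorem,

$$\hat B(s)=\hat B_0(s)\,\frac{\sin(2\pi\sqrt s)}{2\pi\sqrt s}$$

defines a smooth function $B$ supported in $[0,1]$. It has integral one, and $\hat B(j^2/4)=0$ for $j\ge1$. Set

$$G(t)=\int_0^1B(v)\Big(b-\frac{t}{1-vt}\Big)_+(1-vt)^{-1/2}\,dv,\qquad0\le t\le b.$$

Then $G(b)=0$, and $u^{-1/2}G(1/u)$ is the convolution of $B$ with $u^{-1/2}(b-1/u)_+$. The convolution power $k^{*j}$ is a multiple of $t^{-3/2}e^{-j^2/(4t)}$. Integration by parts and the substitution $u=1/t$ give

$$\int_0^b(-G')\,T^j1\,dt=\int_0^bG\,k^{*j}\,dt=0,\qquad j\ge1.$$

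Thus $-G'\perp\mathcal M_\theta$. As $b\to0$, the function $\sigma\mapsto G(b\sigma)/b$ tends to $1-\sigma$ in $H^1(0,1)$. Hence $\|1+G'\|_{L^2(0,b)}=o(\sqrt b)$, which proves (7).

Now assume (H4) and $\delta_n\to0$. Let $\ell_n(\varepsilon)$ be the first $\ell$ for which $\mathcal K_\ell(T_n,y_n^\delta)$ contains an approximation of $x^\dagger$ with error at most $\varepsilon$. By Theorem 2 and (7), almost surely every limit point of $\ell_n(\varepsilon)/n$ as $n\to\infty$ has the form

$$1-(1+o(1))\,\varepsilon^2,\qquad\varepsilon\to0.$$

**Example 2.** The one-sided stable densities have $\hat k(s)=e^{-s^\beta}$ with $0<\beta<1$. Here $\omega(s)=s^{1-\beta}/\beta$, so (H1)–(H2) hold.

Next let $\hat k(s)=\prod_j(1+s/a_j)^{-1}$, where $a_j>0$ and $\sum_j1/a_j<\infty$. The terms of $1/\omega(s)=\sum_j(s+a_j)^{-1}$ lie in one quadrant, which gives (H1) with $C_0=2\sqrt2$. Moreover, $r/\omega(r)\ge\frac12\#\{j:a_j\le r\}$. Hence (H2) holds if this counting function eventually exceeds $(\log r)^{1+\varepsilon}$ for some $\varepsilon>0$. This covers heat conduction in a slab with a sensor at the insulated end, where $\hat k(s)=1/\cosh\sqrt s$.

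**Example 3.** Condition (H2) cannot be omitted. The kernel $k(t)=e^{-t}$ has $\omega(s)=1+s$ and satisfies (H1). For $x^\dagger=e^{-t}$, the functions $T^jx^\dagger=t^je^{-t}/j!$, $j\ge1$, span a dense subspace. If $\delta_n\to0$, then (5) shows that any prescribed positive bound on $h_\ell$ is reached with $\ell$ independent of $n$.

## 6 Conclusion and extensions

For backward Euler discretizations of the Volterra equations that satisfy (H1)–(H2), the error of the Arnoldi approximation can tend to zero only if $n-o(n)$ steps are carried out. Under (H3)–(H4), the same is true of the error in the computed solution, and Theorem 2 describes the best attainable error as a function of $\ell/n$.

The proofs use exact arithmetic and the representation $T_n=\hat k(n(I-S))$. They do not cover midpoint or Galerkin discretizations, preconditioned Arnoldi methods, or rounding errors. It also remains open whether $\mathcal M_\theta^+=\mathcal M_\theta$ for every $\theta$, and what the limit is when $x^\dagger$ vanishes near the origin.

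## A Appendix

We assume (H1)–(H2) throughout. The index $n$ is often suppressed, and all statements about sequences also hold along subsequences. The letter $C$ denotes constants independent of $n$, and $\mathrm i$ is the imaginary unit.

### A.1 Estimates for the discrete Laplace transform

Put $\zeta=1-s/n$ and $D_n=\{s:|\zeta|<1\}$. For $z\in\mathbb R^n$ define

$$\tilde z(s)=\frac1n\sum_{j=0}^{n-1}z_j\zeta^j.$$

In $D_n$ we have $|\tilde z|,|\tilde z'|\le\|z\|$, and termwise comparison gives

$$|\tilde z(s)-\hat z(s)|\le\frac{|s|+|s|^2}{n}\|z\|,\qquad|\widetilde{T_nz}(s)-\hat k(s)\tilde z(s)|\le\|k\|_{L^1}\|z\|\,|\zeta|^n. \tag{A.1}$$

Thus $T_n$ acts as multiplication by $\hat k$ modulo $\zeta^n$. Moreover, $z_n\rightharpoonup z$ implies $\tilde z_n\to\hat z$ locally uniformly in $\operatorname{Re}s>0$. We also note that $|\zeta|^n\le\exp(-\operatorname{Re}s+|s|^2/(2n))$.

Let $\varphi_\tau$ be the flow of $ds/d\tau=\mathrm i\omega(s)$. By the definition of $\omega$,

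$$\hat k(\varphi_\tau(s))=e^{-\mathrm i\tau}\hat k(s).$$

So polynomials in $\hat k$ are $2\pi$-periodic along the flow. By (H1) and the Schwarz lemma,

$$|\omega(s)/\omega(R)-1|\le(C_0+1)|s-R|/R,\qquad|s-R|<R,\ R\ge1. \tag{A.2}$$

Together with (4), this shows that for bounded $\tau$ and $R\to\infty$,

$$\varphi_\tau(R)=R+o(R),\qquad\partial_\tau\varphi_\tau(R)=\mathrm i\omega(R)(1+o(1)),\qquad\partial_R\varphi_\tau(R)=\frac{\omega(\varphi_\tau(R))}{\omega(R)}. \tag{A.3}$$

We say that an estimate holds *on the strip* if, for some $R_1$ and all large $n$, it holds at $s=\varphi_\tau(R)$ whenever $R_1\le R\le\sqrt n$ and $|\tau|\le4\pi$.

Near $s=n$ we use another coordinate. Put $r_0=1/(2C_0+2)$ and $N=r_0n/(3\omega(n))$. Then $N\to\infty$. By (A.2), the solution of $ds/du=-\omega(s)$ with $s(0)=n$ is holomorphic and univalent for $|u|<2N$. It satisfies

$$\hat k(s(u))=\hat k(n)e^u,\qquad\varphi_\tau(s(u))=s(u-\mathrm i\tau).$$

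In the variable $v=u/N$, both $|\zeta/v|$ and $|d\zeta/dv|$ lie between $r_0/6$ and $r_0/2$. We regard functions of $s$ as functions of $u$ or $v$ without changing their names.

We need a standard consequence of the Riesz decomposition and Harnack's inequality [19].

**(S)** *Let $K$ and $K'$ be closed discs, and $I$ a closed segment, inside an open disc $D$. For every subharmonic $\phi\le0$ on $D$, the integrals of $|\phi|$ over $K'$ and over $I$, and the Riesz mass of $K'$, are at most $C|\max_K\phi|$. The constant depends only on the geometry.*

Consider a sequence $f$ of functions that are holomorphic and uniformly bounded in $|u|<2N-C$. Call it *moderate* if the norm of $n^{-1}\log|f|$ in $L^1(|v|<1)$ is bounded, and *flat* if this norm tends to zero. By (S), both classes are closed under products and bounded translations in $u$. Also by (S), a flat sequence has $o(n)$ zeros in $|u|\le N$. For moderate $f$, the three circles theorem with radii $1$, $N/2$ and $N$ gives

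$$\max_{|u-x|\le1}\log|f(u)|\ge-Cn\log N,\qquad-N/4\le x\le N/4. \tag{A.4}$$

A *form* is a fixed polynomial in finitely many expressions $\tilde z_n(\varphi_\tau(s))$, where each sequence $z_n\in\mathbb R^n$ is bounded and each $\tau$ is a fixed real number. The next lemma transfers smallness from $s=n$ to bounded values of $s$.

**Lemma A.1.** *Let $f$ be a form.*

1. *Suppose there are $\beta>0$ and $C$ such that, for each small $\rho>0$, we have $\max_{|v|\le\rho}|f|\le C^n\rho^{\beta n}$ for large $n$. Then, for every $b<\beta$, $|f|\le e^{-bR}$ on the strip.*
2. *If $f(R)$ converges as $n\to\infty$ for all large $R$, and the limit has modulus $e^{o(R)}$, then $f$ is flat.*

*Proof.* Let $L$ bound the values $|\tau|$ that occur in $f$, and set

$$\Omega_n=\{s\in D_n:\operatorname{dist}(s,\partial D_n)>(C_0L+1)\,\omega(1+|s|)\}.$$

We have $\operatorname{dist}(s,\partial D_n)\le|s|$. So (H1) shows that a trajectory starting in $\overline{\Omega_n}$ stays in $D_n$ for $|\tau|\le L$. Hence $f$ is holomorphic and uniformly bounded on $\overline{\Omega_n}$. By (4), $\Omega_n$ contains the disc $|\zeta|\le1/2$ for large $n$.

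Let $U$ be the Poisson integral in the right half-plane with boundary values $\omega(1+|s|)$. By (H2), $U$ is finite and $U(s)=o(|s|)$ for $|\arg s|\le\pi/4$. The set $\{\mathrm i\eta:|\eta|\ge|s|\}$ has harmonic measure $1/2$ at $s$, so $U(s)\ge\omega(1+|s|)/2$. On $\partial\Omega_n$ it follows that

$$-n\log|\zeta|\le2\operatorname{dist}(s,\partial D_n)\le CU(s).$$

Suppose that $|f|\le\rho^{\gamma n}$ on $|\zeta|=\rho$, where $\rho<1/2$ and $\gamma>0$. The maximum principle in $\Omega_n\cap\{|\zeta|>\rho\}$ gives

$$|f(s)|\le C|\zeta|^{\gamma n}e^{C\gamma U(s)}.$$

By (A.3), the right-hand side is at most $e^{-\gamma R+o(R)}$ on the strip.

In case 1, any $\gamma<\beta$ is allowed once $\rho$ is small enough. In case 2, suppose that $f$ is not flat. By (S), $|f|\le e^{-cn}$ on $|v|\le1$ along a subsequence, for some $c>0$. Then some $\gamma>0$ is allowed, which contradicts the assumption on the limit. ∎

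### A.2 Real zeros of Casorati determinants

Define

$$\mathcal W(f_0,\dots,f_m)(u)=\det\big[f_j(u+\mathrm i\pi(2l-m))\big]_{j,l=0}^m.$$

The next proof combines Rolle-type elimination with the argument principle. The latter is used as in the classical count of zeros of exponential sums in a strip [16].

**Lemma A.2.** *Let $f_0,\dots,f_m$ be sequences that are holomorphic and uniformly bounded in $|u|<2N-C$ and real on the real axis. Suppose that $W_j=\mathcal W(f_0,\dots,f_j)$ is flat for $j<m$ and moderate for $j=m$. Let $q_j$ be real polynomials with $\deg q_j\le d_j$, where $n\ge d_0\ge\dots\ge d_m$ and $q_m\ne0$. If*

$$E(u)=\sum_{j=0}^mq_j(e^u)f_j(u)$$

*has at least $\nu$ real zeros of size $O(\sqrt N)$, then $W_m$ has at least $\nu-\sum_jd_j-o(n)$ real zeros of size $O(\sqrt N)$. Zeros are counted with multiplicity.*

*Proof.* For $m=0$ the claim holds because $q_0(e^u)$ has at most $d_0$ real zeros. Let $m\ge1$ and argue by induction.

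*Step 1: the size of $E$.* Write $q_j(w)=\sum_pq_{jp}w^p$, and put $\mu(x)=\log\max_{j,p}|q_{jp}|e^{px}$. Then $0\le\mu'\le d_0$ almost everywhere. Let $I_x$ be the segment from $x-\mathrm i\pi$ to $x+\mathrm i\pi$, and let $M(x)$ be the mean of $\log|E/f_0|$ over $I_x$. We claim that

$$M(x)=\mu(x)+O(n\log N),\qquad|x|\le N/4. \tag{A.5}$$

On a disc of fixed radius about $x$, both $\log|E|$ and $\log|q_j(\pm e^u)|$ are at most $\mu(x)+O(n)$. By periodicity and the multilinearity of determinants,

$$q_j((-1)^me^u)\,W_m(u)=\mathcal W(f_0,\dots,f_{j-1},E,f_{j+1},\dots,f_m)(u). \tag{A.6}$$

Choose an index $j$ that attains $\mu(x)$. By Cauchy's inequality and (S), the mean of $\log|q_j(\pm e^u)|$ over $I_x$ is at least $\mu(x)-O(n)$. By (A.4) and (S), the means of $\log|W_m|$ and $\log|f_0|$ are $O(n\log N)$. Hence (A.6) yields a point within distance $(m+1)\pi$ of $x$ at which $\log|E|\ge\mu(x)-O(n\log N)$. Another application of (S) proves (A.5).

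*Step 2: the argument principle.* Let the $\nu$ zeros lie in $(-X,X)$, where $X=C\sqrt N$. The function $M$ is Lipschitz, and it is smooth except at finitely many points. By (A.5), its mean slope is at most $d_0+o(n)$ on $[X,2X]$ and at least $-o(n)$ on $[-2X,-X]$. Choose $x_+$ and $x_-$ in these intervals such that $Ef_0$ has no zeros on $I_{x_\pm}$ and

$$M'(x_+)-M'(x_-)\le d_0+o(n).$$

Put $f_j^*=\mathcal W(f_0,f_j)/(2\mathrm i)$ and

$$E^*=\frac{1}{2\mathrm i}\mathcal W(f_0,E)=\sum_{j=1}^mq_j(-e^u)f_j^*(u).$$

These functions are real on the real axis, and $E^*(x)=\operatorname{Im}(E\overline{f_0})(x+\mathrm i\pi)$. Let $\nu^*$ be the number of zeros of $E^*$ in $[x_-,x_+]$.

Apply the argument principle to $E/f_0$ on the rectangle with vertical sides $I_{x_\pm}$. Zeros and poles on the horizontal sides are counted with weight $1/2$, and the jumps of the argument at these points are omitted. By the Cauchy-Riemann equations, the vertical sides contribute $2\pi(M'(x_+)-M'(x_-))$.

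On the upper side, $E\overline{f_0}$ is a real polynomial in $x$ times a zero-free analytic function. The latter can be real only at zeros of $E^*$, so its argument changes by at most $\pi(\nu^*+1)$. By symmetry, the lower side contributes the same amount. Since $f_0$ has only $o(n)$ zeros, we obtain

$$\nu^*\ge\nu-d_0-o(n).$$

*Step 3: induction.* Dividing each column of $W_j$ by its first entry and taking differences of adjacent columns gives

$$\mathcal W(f_1^*,\dots,f_j^*)(u)=(2\mathrm i)^{-j}\,W_j(u)\prod_{l=1}^{j-1}f_0(u+\mathrm i\pi(2l-j)).$$

So $f_1^*,\dots,f_m^*$ satisfy the hypotheses of the lemma. In particular, $E^*\not\equiv0$ by the analogue of (A.6). Apply the induction hypothesis to $E^*$. The additional factors $f_0$ account for only $o(n)$ zeros, and the claim follows. ∎

**Proposition A.3.** *Let $z_{j,n}\in\mathbb R^n$ converge to $t^j/j!$ for $0\le j\le m$. Suppose that $\sum_jq_j(T_n)z_{j,n}=0$ for real polynomials $q_j$ of degree at most $d\le n$, not all zero. Then $(m+1)d\ge n-o(n)$.*

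*Proof.* The transform of $t^j/j!$ on $(0,1)$ is $s^{-j-1}+O(e^{-\operatorname{Re}s})$. Hence, at $s=R$, the form $W_j=\mathcal W(\tilde z_{0,n},\dots,\tilde z_{j,n})$ converges to a Vandermonde-type determinant, up to an exponentially small error. By (A.3), the modulus of this limit is at least $R^{-C}$ for large $R$. Lemma A.1 shows that every $W_j$ is flat.

Passing to subsequences, we may assume that the largest index $m'$ with $q_{m'}\ne0$ is constant. The function $\sum_jq_j(\hat k(n)e^u)\tilde z_{j,n}$ has a zero of order at least $n$ at $u=0$. By Lemma A.2, $W_{m'}$ has at least $n-(m+1)d-o(n)$ zeros in $|u|\le N$. Being flat, it has only $o(n)$ such zeros. ∎

### A.3 The noisy data

From now on we also assume (H3)–(H4). Since $\hat y=\hat k\,\widehat{x^\dagger}+O(e^{-\operatorname{Re}s})$, we have

$$|\hat y(\varphi_\tau(R))|=e^{o(R)},\qquad|\tau|\le4\pi. \tag{A.7}$$

Fix a smooth function $\chi\ge0$ that is supported in $(-4\pi,4\pi)$ and equals one on $[-3\pi,3\pi]$. Put

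$$\chi_l=\chi(\tau+2\pi l),\qquad Y_l=\tilde y_n^\delta(\varphi_{\tau+2\pi l}(R)),\qquad\Sigma_n(R,\tau)=\sum_{l\in\mathbb Z}\chi_l|Y_l|^2.$$

**Lemma A.4.** *Let $B=3A+14$. Almost surely, $\|e_n\|\le2$ and $\sup_{D_n}|\tilde e_n|\le n^{-1/4}$ for large $n$, and for every $\varepsilon\in(0,1)$*

$$\Sigma_n^{1/2}\ge\max\{n^{-B},e^{-\varepsilon R}\}\quad\text{on the strip}.$$

*Proof.* The first bound follows from the tails of the chi-square distribution. Each $\tilde e_n(s)$ is Gaussian with variance at most $1/n$, and $|\tilde e_n'|\le\|e_n\|$. A union bound over a $1/n$-net of $D_n$ gives the second. In both cases the failure probabilities are summable.

Fix $R$ and $|\tau|\le\pi$, with $R_1\le R\le\sqrt n$. By (A.3), the three values of $\zeta$ that belong to $Y_{-1},Y_0,Y_1$ are at least $1/n$ apart. Condition on all entries of $e_n$ except the first three. By Lagrange interpolation, the event $\max_{|l|\le1}|Y_l|\le2n^{-B}$ confines these three entries to a set of diameter $O(n^{A+3-B})$. Its probability is therefore $O(n^{3A+9-3B})$.

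If $\|e_n\|\le2$, the $Y_l$ have Lipschitz constants $O(n)$ in $(R,\tau)$, so a net of $O(n^{2B+3})$ points suffices. The probability that $\Sigma_n^{1/2}<n^{-B}$ somewhere is thus $O(n^{-2})$, and the Borel-Cantelli lemma applies.

This also gives $\Sigma_n^{1/2}\ge e^{-\varepsilon R}$ for $R\ge(B/\varepsilon)\log n$. For smaller $R$, (A.1) yields

$$Y_0=\hat k\,\widehat{x^\dagger}+O(e^{-R/2})+O(n^{-1/4}).$$

If $R_1$ is large, the first term has modulus at least $2e^{-\varepsilon R/(8B)}\ge2n^{-1/8}$. It dominates the other two terms, and the bound follows. ∎

We fix a realization of the noise for which Lemma A.4 holds. The remaining arguments are deterministic, so $\ell_n$ may depend on the realization. Note that $\tilde y_n^\delta\to\hat y$ locally uniformly. By (A.7) and Lemma A.1, $\tilde y_n^\delta$ is flat.

Below we assume $\ell_n/n\to\theta\in[0,1)$ and write $\mathcal K=\mathcal K_{\ell_n}(T_n,y_n^\delta)$.

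### A.4 The functions that are reached

**Proposition A.5.** *Let $\delta_n\to0$ and $\ell_n\to\infty$. If $g_n\in\mathbb R^n$, $g_n\perp\mathcal K$ and $g_n\rightharpoonup g$, then $g\perp\mathcal M_\theta$.*

*Proof.* By (5), $g\perp T^jy$ for every $j$. It remains to show that $g=0$ on $(1-\theta,1)$ when $\theta>0$.

Put $\check g_n(t)=g_n(1-t)$, and let $f$ be the product of the discrete transforms of $y_n^\delta$ and $\check g_n$. Orthogonality means that the coefficient of $\zeta^{n-1}$ in $\hat k^jf$ vanishes for $j<\ell_n$. In the variable $v$ this reads

$$\oint e^{jNv}\,\Phi(v)\,v^{-n}\,dv=0,\qquad\Phi(v)=f\cdot\Big(\frac v\zeta\Big)^n\frac{d\zeta}{dv}=\sum_{p\ge0}\phi_pv^p.$$

On $|v|\le1$ we have $|\Phi|\le C^n$ and $|f|\le C^n|\Phi|$. Evaluating the residue shows that the polynomial

$$Q(v)=\sum_{p<n}\beta_p\phi_pv^p,\qquad\beta_p=\frac{(n-1)!}{(n-1-p)!\,n^p}\in[e^{-n},1],$$

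vanishes at $v=n/(jN)$ for $1\le j<\ell_n$. At least $\theta n-o(n)$ of these zeros lie in $|v|\le N^{-1/2}$.

Fix a small $\rho$. Dividing out the corresponding Blaschke factors gives $|Q|\le C^n\rho^{\theta n}$ on $|v|\le2\rho$ for large $n$, with $C$ independent of $\rho$. Hence $|\phi_p|\le C^n\rho^{\theta n}(2\rho)^{-p}$ for $p<n$, while $|\phi_p|\le C^n$ for all $p$. Summing the series gives $|f|\le C^n\rho^{\theta n}$ on $|v|\le\rho$.

By Lemma A.1 and (A.7), the transform of $g(1-t)$ is $O(e^{-bR})$ for every $b<\theta$. The claim follows from (3). ∎

### A.5 The functions that are not reached

Let $z_n\in\mathcal K$ be a bounded sequence, and put $Z_l=\tilde z_n(\varphi_{\tau+2\pi l}(R))$.

**Lemma A.6.** *For every $b<1-\theta$, on the strip,*

$$|Z_lY_{l'}-Z_{l'}Y_l|\le e^{-bR}\qquad\text{whenever }|\tau+2\pi l|,\ |\tau+2\pi l'|\le4\pi. \tag{A.8}$$

*Proof.* For $1\le j\le4$ consider the form

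$$F_j(u)=\tilde z_n(u+2\pi\mathrm ij)\,\tilde y_n^\delta(u)-\tilde z_n(u)\,\tilde y_n^\delta(u+2\pi\mathrm ij).$$

By Lemma A.1, it suffices to prove that, for each small $\rho$ and all large $n$,

$$\max_{|v|\le\rho}|F_j|\le C^n\rho^{(1-\theta)n}, \tag{A.9}$$

with an absolute constant $C$.

Let $j=1$. Passing to subsequences, either $F_1$ is moderate, or $n^{-1}\log|F_1|\to-\infty$ uniformly on $|v|\le1$ by (S). In the second case (A.9) is clear. In the first case write $z_n=q(T_n)y_n^\delta$ with $\deg q<\ell_n$. The function $\tilde z_n-q(\hat k(n)e^u)\tilde y_n^\delta$ has a zero of order at least $n$ at $u=0$. Apply Lemma A.2 with

$$f_0=\tilde y_n^\delta,\qquad f_1=\tilde z_n,\qquad d_0=\ell_n,\qquad d_1=0.$$

Since $F_1$ is a translate of $\mathcal W(f_0,f_1)$, it has at least $(1-\theta)n-o(n)$ zeros with $v=o(1)$. Dividing out their Blaschke factors gives (A.9).

For $j>1$, telescope the quotient $\tilde z_n/\tilde y_n^\delta$. This shows that $F_j(u)\prod_{l=1}^{j-1}\tilde y_n^\delta(u+2\pi\mathrm il)$ is a combination of translates of $F_1$ with bounded coefficients. The product of the translates of $\tilde y_n^\delta$ is flat. The sub-mean value inequality for $\log|F_j|$, on discs of radius $\rho$ in the variable $v$, therefore gives (A.9). ∎

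The expansion in the next proposition is modeled on the Clarkson-Erdős theorem for Müntz spaces [7]. The smooth quotient in Step 1 is a familiar device from proofs of the corona theorem [13].

**Proposition A.7.** *Let $z_n\in\mathcal K$ and $z_n\rightharpoonup z$. There are real numbers $c_j$ such that*

$$z=\sum_{j\ge0}c_jT^jy\quad\text{in }L^2(0,a)\text{ for every }0<a<1-\theta. \tag{A.10}$$

*In particular, $z\in\mathcal M_\theta^+$. Moreover, for every $j\ge1$,*

$$\int_{-\pi}^{\pi}\Big(\hat k^j\,\frac{\hat z}{\hat y}\Big)(\varphi_\tau(R))\,d\tau\to0\qquad\text{as }R\to\infty. \tag{A.11}$$

*Proof.* Fix $0<a<a_1<b<1-\theta$, and put $\lambda=\hat k(\varphi_\tau(R))=\hat k(R)e^{-\mathrm i\tau}$.

*Step 1: proof of (A.11).* The function

$$\Theta_n=\Sigma_n^{-1}\sum_l\chi_l\overline{Y_l}Z_l$$

is $2\pi$-periodic in $\tau$. By (A.3), the operator $\mathcal D=\partial_R+\mathrm i\psi'(R)\partial_\tau$ annihilates holomorphic functions of $\varphi_\tau(R)$. Therefore

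$$\mathcal D\Theta_n=\Sigma_n^{-1}\sum_l(Z_l-\Theta_nY_l)\,\mathcal D(\chi_l\overline{Y_l}),$$

where

$$Z_l-\Theta_nY_l=\Sigma_n^{-1}\sum_{l'}\chi_{l'}\overline{Y_{l'}}\,(Z_lY_{l'}-Z_{l'}Y_l). \tag{A.12}$$

The factors $\mathcal D(\chi_l\overline{Y_l})$ are bounded. By (A.8) and Lemma A.4 with $\varepsilon=b/6$, we get $|\mathcal D\Theta_n|\le Ce^{-bR/2}$ on the strip.

Put $J_n(R)=\int_{-\pi}^\pi\lambda^j\Theta_n\,d\tau$. By periodicity,

$$J_n'(R)=\int_{-\pi}^\pi\lambda^j\,\mathcal D\Theta_n\,d\tau=O(e^{-bR/2}).$$

By Lemma A.4 and (4), $|J_n(\sqrt n)|\le Cn^B\hat k(\sqrt n)^j\to0$. Hence $\limsup_n|J_n(R)|\le Ce^{-bR/2}$ for each fixed large $R$. By (A.7) and (A.12), the limit of $\Theta_n$ differs from $\hat z/\hat y$ by $O(e^{-bR/2})$. This proves (A.11).

*Step 2: an asymptotic series.* Regard $\Theta=\hat z/\hat y$ as a holomorphic function of $\lambda$ in the disc $|\lambda|<\lambda_1=\hat k(R_1)$, cut along the negative axis. Apply (A.8) with a slightly larger $b$, let $n\to\infty$, and use (A.7). For large $R_1$, this shows that the jump of $\Theta$ at $\lambda=-\hat k(R)$ is at most $e^{-bR}$ in modulus. The Plemelj formula gives

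$$\Theta(\lambda)=\Theta_0(\lambda)+\int_0^{\lambda_1}\frac{w(t)}{t+\lambda}\,dt,\qquad|w(\hat k(R))|\le e^{-bR},$$

with $w$ real and $\Theta_0$ holomorphic in the punctured disc.

By (4), $w(t)=O(t^2)$. So the modulus of the integral has bounded means on small circles. Then (A.11) shows that all negative Laurent coefficients of $\Theta_0$ vanish. Write $\Theta_0=\sum_{j\ge0}\gamma_j\lambda^j$ and set

$$c_j=\gamma_j+(-1)^j\int_0^{\lambda_1}w(t)\,t^{-j-1}dt,\qquad m_j=\max_{R\ge0}e^{j\psi(R)-a_1R}.$$

Cauchy's inequality on $|\lambda|=\hat k(R_1+1)$ gives $|\gamma_j|\le Cm_j$. The substitution $t=\hat k(R)$ gives $\int_0^{\lambda_1}|w|\,t^{-j-1}dt\le Cm_j$. Expanding $1/(t+\lambda)$ with remainder, we obtain for all $p\ge0$ and all small $\lambda>0$

$$|c_p|\le Cm_p,\qquad\Big|\Theta(\lambda)-\sum_{j\le p}c_j\lambda^j\Big|\le Cm_p\lambda^p. \tag{A.13}$$

Thus the $c_j$ are the coefficients of the asymptotic expansion of $\Theta$ at $0^+$. They are real and do not depend on $a$, $a_1$ or $b$.

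For large $R$ take $p=\lfloor a_1\omega(R)\rfloor$. Since $\psi$ is concave and $p\psi'(R)\le a_1$,

$$m_p\,\hat k(R)^p\le e^{-p\psi'(R)R}=e^{-a_1R+o(R)}.$$

So (A.13) yields

$$\hat z(R)=\sum_{j\le p}c_j\,\hat k(R)^j\hat y(R)+O(e^{-aR}). \tag{A.14}$$

*Step 3: convergence.* Let $R_j$ be the point at which $m_j$ is attained. For large $j$ we have $\omega(R_j)=j/a_1$, so $R_j/j\to\infty$ by (4). Put $y_j=k^{*j}*y$ on $(0,\infty)$, with $y_0=y$. By Young's inequality and (A.13), the functions

$$e^{-R_j(t-a_1)}\,c_jy_j(t)$$

are bounded in $L^1(0,\infty)$ and in $L^2(0,\infty)$. Hence $\|c_jy_j\|_{L^2(0,a)}\le Ce^{-(a_1-a)R_j}$. The series in (A.10) therefore converges in $L^2(0,a)$ to some function $f$.

By concavity, $R_j\le R$ for $j\le p$ and $R_j\ge R$ for $j>p$. The $L^1$ bound then shows that

$$\int_a^\infty|c_jy_j|e^{-Rt}\,dt\quad(j\le p)\qquad\text{and}\qquad\int_0^a|c_jy_j|e^{-Rt}\,dt\quad(j>p)$$

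are at most $Ce^{-aR}e^{-(a_1-a)R_j}$. Summing over $j$ shows that $\hat f(R)$ also satisfies (A.14). Thus $\hat z(R)-\hat f(R)=O(e^{-aR})$, and (3) gives $z=f$ on $(0,a)$. ∎

## References

[1] D. Bianchi, M. Donatelli, D. Furchì, L. Reichel, Convergence analysis and parameter estimation for the iterated Arnoldi-Tikhonov method, arXiv:2311.11823.

[2] D. Bianchi, M. Donatelli, D. Furchì, L. Reichel, The iterated Golub-Kahan-Tikhonov method, arXiv:2507.12307.

[3] B. Beckermann, A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, SIAM J. Numer. Anal. 39 (2001), 300–329.

[4] D. Calvetti, S. Morigi, L. Reichel, F. Sgallari, Tikhonov regularization and the L-curve for large discrete ill-posed problems, J. Comput. Appl. Math. 123 (2000), 423–446.

[5] N. A. Caruso, A. Michelangeli, Krylov solvability under perturbations of abstract inverse linear problems, arXiv:2102.13626.

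[6] N. Caruso, A. Michelangeli, P. Novati, On Krylov solutions to infinite-dimensional inverse linear problems, arXiv:1811.08202.

[7] J. A. Clarkson, P. Erdős, Approximation by polynomials, Duke Math. J. 10 (1943), 5–11.

[8] R. Frankfurt, J. Rovnyak, Finite convolution operators, J. Math. Anal. Appl. 49 (1975), 347–374.

[9] S. Gazzola, S. Noschese, P. Novati, L. Reichel, Arnoldi decomposition, GMRES, and preconditioning for linear discrete ill-posed problems, arXiv:1806.06599.

[10] J. I. Ginsberg, D. J. Newman, Generators of certain radical algebras, J. Approx. Theory 3 (1970), 229–235.

[11] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996), 465–469.

[12] D. Halikias, M. E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335.

[13] L. Hörmander, Generators for some rings of analytic functions, Bull. Amer. Math. Soc. 73 (1967), 943–949.

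[14] C. Lubich, Convolution quadrature and discretized operational calculus I, Numer. Math. 52 (1988), 129–145.

[15] J. Mikusiński, *Operational Calculus*, Pergamon Press, 1959.

[16] G. Pólya, G. Szegő, *Problems and Theorems in Analysis I*, Springer, 1972.

[17] T. Potts, *Properties of Convolution Operators on $L^p(0,1)$*, PhD thesis, University of York, 2012.

[18] R. Ramlau, L. Reichel, Error estimates for Arnoldi-Tikhonov regularization for ill-posed operator equations, arXiv:1812.01560.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
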